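# Efficient Covariate-Adaptive Randomization with No Selection Bias in Multi-Center Clinical Trials

Claude

*Autonomous unpublished manuscript*

*Abstract:* Covariate-adaptive randomization gains power at the price of predictable assignments. We show that this price can be avoided in a multi-center trial whose recruiters see only the assignments at their own center. We construct a central procedure that is exactly complete randomization within every center, while the total imbalance of discrete or continuous covariates stays bounded. For centers with a common covariate distribution, finite fourth moments and shares $\pi_1\ge\dots\ge\pi_K$, bounded mean square imbalance is attainable in this way if and only if $\sqrt{\pi_1}<\sqrt{\pi_2}+\dots+\sqrt{\pi_K}$. For arbitrary centers we find the smallest asymptotic imbalance, and hence a necessary and sufficient condition for efficiency. With bounded covariates and no dominant center, the imbalance is within a logarithm of the dimension of the best achievable by any sequential procedure. We also bound the Type I error when all centers select patients at once.

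*Key words and phrases:* Balancing covariates, joint mixability, loss of power, multi-center trial, selection bias, Skorokhod embedding.

## 1. Introduction

Stratified blocks, minimization (Taves, 1974; Pocock and Simon, 1975) and their extensions (Hu and Hu, 2012; Ma et al., 2024) balance covariates by favoring the treatment that reduces the current imbalance. A recruiter who knows earlier assignments can then anticipate the next one and choose the patient accordingly (Blackwell and Hodges, 1957; Efron, 1971). The usual measure of this selection bias is the expected proportion $SB_n$ of correct guesses, whose smallest value is $1/2$.

Zhang (2019) related the loss of power to the covariate imbalance and asked whether power and selection bias can be optimized together. His procedures have imbalance $O_P(n^{\gamma/2})$ and $SB_n-1/2\asymp n^{-\gamma/2}$, where $0<\gamma<1$, so improving one rate worsens the other. Related procedures are studied by Zhang (2026), Tao and Zhang (2026) and McNulty and Raban (2026). If the recruiter sees all assignments, some trade-off is unavoidable, since $SB_n=1/2$ then forces complete randomization.

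Large trials, however, are usually randomized centrally, and each recruiter sees one center. Predictability in this setting has been assessed by Brown et al. (2005), Hills, Gray and Wheatley (2009) and Krisam et al. (2024). A recommended precaution is not to stratify by center (Kahan, Rehal and Cro, 2015). Partial information does not by itself solve the problem. Zhang (2019, Section S4) showed that Pocock and Simon's procedure remains predictable for a class of partially informed guessers. We show that the trade-off persists for every procedure that ignores the centers, and for every procedure that balances within them.

In this paper we use the centers in a third way, letting the chance imbalance of one center be canceled by the others. Under a sharp condition on the centers, this gives $SB_n=1/2$ for every $n$ together with imbalance $O_P(1)$. To our knowledge, no earlier procedure has been shown to have both properties.

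The construction uses Gaussian vectors with zero sum, known from the theory of joint mixability (Knott and Smith, 2006; Wang and Wang, 2016), and the embedding of Skorokhod (1965). Keeping a hidden state exactly Gaussian is an idea that also appears in online discrepancy minimization (Liu, Sah and Sawhney, 2022; Aden-Ali, 2026).

Section 2 defines the selection bias, Section 3 states the limits of balance, and Section 4 gives the new procedures. All proofs are in the Supplementary Material.

## 2. Selection bias in multi-center trials

Patient $i$ arrives at center $C_i\in\{1,\dots,K\}$, $K\ge2$, with a vector $X_i\in\mathbb R^d$ of covariate features whose first coordinate is 1. The *arrivals* $(C_i,X_i)$ are i.i.d. copies of $(C,X)$, with $\mathsf E\|X\|^2<\infty$. Write
$$\pi_c=\mathsf P(C=c),\qquad \Sigma_c=\mathsf E[XX^TI\{C=c\}],\qquad \Sigma=\sum_c\Sigma_c .$$
We assume that $\pi_1\ge\dots\ge\pi_K$ and that every $\Sigma_c$ is positive definite. The centers are *homogeneous* if $\Sigma_c=\pi_c\Sigma$ for all $c$, as when $C$ is independent of $X$.

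Let $\xi_i=1$ for treatment 1 and $\xi_i=-1$ for treatment 2. A procedure determines $\xi_n$ from the first $n$ arrivals and from random numbers independent of the arrivals. The covariate, overall and within-center imbalances are
$$\mathbf D_n=\sum_{i\le n}\xi_iX_i,\qquad D_n=\sum_{i\le n}\xi_i,\qquad D_n(c)=\sum_{i\le n}\xi_iI\{C_i=c\}.$$

The recruiter of patient $n$ may know the procedure, the arrivals so far at *all* centers, and the earlier assignments at center $C_n$. Accordingly, let
$$\mathscr G_n=\sigma\big\{(C_i,X_i),\,i\le n;\ \ \xi_iI\{C_i=C_n\},\,i<n\big\},\qquad p_n=\mathsf P(\xi_n=1\mid\mathscr G_n).$$
Optimal guessing gives
$$SB_n=\frac12+\frac1n\sum_{i\le n}\mathsf E\Big|p_i-\frac12\Big| .$$

**Definition 1.** A procedure is *unpredictable* if $SB_n=1/2$ for all $n$. Following Zhang (2019), it is *efficient* if $\mathbf D_n=o_P(\sqrt n)$.

Future arrivals are independent of past arrivals and assignments. Hence a procedure is unpredictable if and only if, given all the arrivals, the assignments in each center are independent fair coin tosses.

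The two properties matter for the $t$-test of $\mu=0$ in the model
$$Y_i=\mu\xi_i/2+\beta^TX_i+U_i+\varepsilon_i. \tag{2.1}$$
The errors are i.i.d. $N(0,\sigma^2)$ and independent of the arrivals and assignments. The unobserved selection effect $U_i$ is $\mathscr G_i$-measurable, with $|U_i|\le u$.

Suppose first that $u=0$ and that the nonconstant covariates are independent and centered. Let $LossP$ be the ratio of the Type II error under perfect balance to the conditional Type II error. If $\mathbf D_n=o_P(n)$, Theorem 1 of Zhang (2019) gives
$$LossP=\exp\Big\{-\frac{\mu^2}{8\sigma^2}\,\frac{\mathbf D_n^T\Sigma^{-1}\mathbf D_n}{n}\,(1+o_P(1))\Big\}. \tag{2.2}$$
When $u>0$, the choice $U_i=u\,\mathrm{sgn}(2p_i-1)$ gives
$$\mathsf E\Big[n^{-1/2}\sum_{i\le n}\xi_iU_i\Big]=u\sqrt n\,(2SB_n-1). \tag{2.3}$$
So $SB_n\to1/2$ is not enough to protect the test.

**Proposition 1.** *Fix a center $c$ and consider either of the following cases.*

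(a) *$C$ is independent of $X$, the procedure does not use the center labels, and $v_n=1+\max_{t\le n}\mathsf E D_t^2$.*

(b) *The procedure is arbitrary, and $v_n=1+\max_{t\le n}\mathsf E D_t(c)^2$.*

*There is $c_0>0$, depending only on $\pi_c$, such that $SB_n\ge1/2+c_0v_n^{-1/2}$ whenever $v_n\le c_0n$.*

For Zhang's procedures in case (a), $v_n=O(n^\gamma)$. The shift (2.3) therefore grows at least like $n^{(1-\gamma)/2}$, although each recruiter sees only one center.

## 3. Efficiency of unpredictable procedures

A *coupling* of $(\Sigma_1,\dots,\Sigma_K)$ is a centered, jointly Gaussian vector $(G_1,\dots,G_K)$ with $\mathrm{Var}(G_c)=\Sigma_c$. Define
$$\Delta^2=\min\ \mathsf E\|G_1+\dots+G_K\|^2,$$
where the minimum is over all couplings. This is a semidefinite program on a compact set. Let $\mathcal M$ be the set of tuples of covariance matrices that have a coupling with zero sum.

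**Theorem 1.** *Every unpredictable procedure satisfies $\mathsf E\|\mathbf D_n\|^2\ge n\Delta^2$ for all $n$, and some unpredictable procedure satisfies $\mathsf E\|\mathbf D_n\|^2/n\to\Delta^2$. An efficient unpredictable procedure exists if and only if $(\Sigma_1,\dots,\Sigma_K)\in\mathcal M$.*

Our main result says that in the interior of $\mathcal M$ the imbalance need not grow at all. The interior is taken in the space of $K$-tuples of symmetric matrices.

**Theorem 2.** (i) *There is an unpredictable procedure, depending only on $K$ and $d$, such that $\mathbf D_n=O_P(1)$ for every arrival distribution with $(\Sigma_1,\dots,\Sigma_K)$ in the interior of $\mathcal M$.*

(ii) *For each such distribution with $\mathsf E\|X\|^4<\infty$, there is an unpredictable procedure with $\sup_n\mathsf E\|\mathbf D_n\|^2<\infty$.*

In the setting of (2.2) we thus obtain
$$LossP=1+O_P(n^{-1})\qquad\text{and}\qquad SB_n=\tfrac12\ \text{ for all } n.$$
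The first is the rate of minimization with discrete covariates, and the second is the value for complete randomization.

For homogeneous centers the condition is explicit.

**Theorem 3.** *Suppose that the centers are homogeneous, and let $\kappa=\sum_{c\ge2}\sqrt{\pi_c}-\sqrt{\pi_1}$.*

(i) *If $\kappa>0$, then $(\Sigma_1,\dots,\Sigma_K)$ is in the interior of $\mathcal M$.*

(ii) *If $\kappa=0$, then $\Delta=0$, but every unpredictable procedure satisfies $n^{-1}\sum_{t\le n}\mathsf ED_t^2\ge c_1\log n$. The constant $c_1>0$ depends only on the shares.*

(iii) *If $\kappa<0$, then $\Delta^2=\kappa^2\,\mathrm{tr}\,\Sigma$.*

*In particular, when $\mathsf E\|X\|^4<\infty$, an unpredictable procedure with bounded mean square imbalance exists if and only if $\kappa>0$.*

The condition $\kappa>0$ holds whenever $K\ge3$ and $\pi_1\le1/2$. It also holds for the shares $(0.6,0.2,0.2)$. It always fails for two centers.

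## 4. A new family of covariate-adaptive randomization methods

For finitely many strata and no dominant center, a simple rule suffices. Keep a waiting list in each stratum. If the list contains a patient from another center, give the new patient the opposite treatment to the earliest such patient, and remove that patient from the list. Otherwise toss a fair coin and add the new patient to the list.

This is sequential matching (Kapelner and Krieger, 2014) restricted to pairs from different centers. The list is a matching queue in the sense of Mairesse and Moyal (2016).

**Proposition 2.** *The pairing rule is unpredictable. If every center has share at most $\pi^*<1/2$ in a stratum, the mean square imbalance in that stratum never exceeds $(1-\pi^*)/(1-2\pi^*)$. For $K\ge3$ equal shares, its long-run average is $K/\{2(K-2)\}$.*

With six or more equal centers this average is below $5/6$, the value for permuted blocks of four. With continuous covariates, however, the differences within pairs accumulate. Pairing also fails when one center supplies most of a stratum. The next procedure covers both cases.

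### 4.1 The randomization procedure

Let $0<\delta\le1$ and $\rho\ge1$.

**Condition M$(\delta,\rho)$.** For every $c$ and every $0\preceq A\preceq\delta\Sigma_c$, the tuple $(\Sigma_1,\dots,\Sigma_c+A,\dots,\Sigma_K)$ has a zero-sum coupling whose covariance matrix satisfies $\Gamma\preceq\rho\,\mathrm{diag}(\Gamma_{11},\dots,\Gamma_{KK})$.

The last inequality always holds with $\rho=K$. Every interior point of $\mathcal M$ therefore satisfies M$(\delta,K)$ for some $\delta$. To make a measurable choice, we use the admissible $\Gamma$ of smallest Frobenius norm.

For a symmetric matrix $A$, let $\|A\|_c$ be the operator norm of $\tilde A=\Sigma_c^{-1/2}A\Sigma_c^{-1/2}$. Let $[A]_+=\Sigma_c^{1/2}\tilde A_+\Sigma_c^{1/2}$, where $\tilde A_+$ is the positive part of $\tilde A$. Put $\eta=1/\lceil4K/\delta\rceil$, let $m$ be a multiple of $1/\eta$, and put $\ell=(1-\eta)m$. The patients of the whole trial are divided into consecutive blocks of length $m$.

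**The units.** The randomization office runs one *unit* for each center. Unit $c$ holds a vector $W$, its *reservoir*, and a matrix $V$, both initially zero. It has its own independent random numbers. It also receives two sequences of inputs in $\mathbb R^d$: regular inputs $Z_{c,1},Z_{c,2},\dots$ and supplementary inputs $Z'_{c,1},Z'_{c,2},\dots$. It can perform three operations.

- *Read.* Take the next regular input $Z$. Add $\Sigma_c^{1/2}Z$ to $W$ and $\Sigma_c$ to $V$.
- *Request $A$*, where $0\preceq A\preceq\delta\Sigma_c$. Take the next supplementary input $Z'$. Add $A^{1/2}Z'$ to $W$ and $A$ to $V$.
- *Step along $x$ from $b\in(-1,1)$*, where $xx^T\preceq V$. Draw $B_1\sim N(x^TV^{\dagger}W,\ 1-x^TV^{\dagger}x)$, with $V^\dagger$ the Moore–Penrose inverse. Join $B_0=0$ to $B_1$ by an independent Brownian bridge. Let $s$ be the first time at which $|b+B_s|=1$, or $s=1$ if there is none. Replace
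$$(b,\ W,\ V)\quad\text{by}\quad(b+B_s,\ W-xB_s,\ V-s\,xx^T).$$

To *order* a matrix $A\succeq0$ means to make $h=\lceil\|A\|_c/\delta\rceil$ successive requests of $A/h$. Patients are assigned as follows.

1) Before the first block, every unit reads $3m$ times.

2) Before each later block, every unit $c$ orders $[(3m-\ell)\Sigma_c-V]_+$. After all these orders, every unit reads $\ell$ times.

3) When a patient with covariate $x$ arrives at center $c$, unit $c$ sets $b=0$ and takes steps along $x$ until $|b|=1$. Before each step it orders $m\Sigma_c$ as many times as are needed to make $xx^T\preceq V$. We call these *emergency orders*. The patient is assigned $\xi=b$.

**The inputs.** The office generates the inputs in *rounds*, using fresh random numbers. Round $j$ produces $Z_{1,j},\dots,Z_{K,j}$, which are stored until they are read.

4) When a unit needs a regular input that has not been generated, draw a zero-sum coupling $(G_1,\dots,G_K)$ of $(\Sigma_1,\dots,\Sigma_K)$. Set $Z_{c,j}=\Sigma_c^{-1/2}G_c$ for all $c$.

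5) When unit $c$ requests $A$, draw a zero-sum coupling of $(\Sigma_1,\dots,\Sigma_c+A,\dots,\Sigma_K)$. Set $Z_{c',j}=\Sigma_{c'}^{-1/2}G_{c'}$ for $c'\ne c$. Draw $(Z_{c,j},Z')$ from the standard normal law on $\mathbb R^{2d}$ conditioned on $\Sigma_c^{1/2}Z_{c,j}+A^{1/2}Z'=G_c$. Deliver $Z'$ to unit $c$ at once.

Each unit turns Gaussian noise into fair coin tosses, and the noise generated for the $K$ units sums to zero. The imbalance is therefore determined by the noise not yet used. A unit never uses the number of stored inputs, which depends on the other centers. This is what keeps its coin tosses exactly independent.

### 4.2 The choice of the block length

Let $\tau_1,\tau_2,\dots$ be i.i.d. copies of the exit time of Brownian motion from $(-1,1)$, independent of the arrivals. They satisfy $\mathsf E\tau_i=1$ and $\mathsf Ee^{\tau_i}=1/\cos\sqrt2<7$. Put
$$\zeta_c=\Big\|\frac1m\sum_{i\le m:\,C_i=c}\tau_iX_iX_i^T-\Sigma_c\Big\|_c+\Big\|\frac1m\sum_{i\le m:\,C_i=c}X_iX_i^T-\Sigma_c\Big\|_c . \tag{4.1}$$
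By the law of large numbers in $L_1$, all large $m$ satisfy
$$\max_c\mathsf E\zeta_c\le\eta/4. \tag{4.2}$$
If $\mathsf E\|X\|^4<\infty$, all large $m$ satisfy the stronger condition
$$\max_c\mathsf E\zeta_c^2\le(\eta/4)^2. \tag{4.3}$$

### 4.3 Theoretical properties

**Theorem 4.** *Under Condition M$(\delta,\rho)$, the procedure of Section 4.1 has the following properties.*

(i) *For every fixed sequence of arrivals, each patient is assigned after finitely many operations almost surely, and the assignments in each center are independent fair coin tosses.*

(ii) *If (4.2) holds, then $\mathbf D_n=O_P(1)$.*

(iii) *If (4.3) holds, then $\mathsf E\|\mathbf D_n\|^2\le6Km\,\mathrm{tr}\,\Sigma$ for all $n$.*

By (i), a wrong model for the arrivals can harm the balance but cannot make the procedure predictable. Pooling centers gives a bound free of $K$.

**Corollary 1.** *Suppose that the centers are homogeneous, $\pi_1\le1/3$, and $X^T\Sigma^{-1}X\le\lambda d$ almost surely. Then some unpredictable procedure satisfies*
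$$\sup_n\mathsf E[\mathbf D_n^T\Sigma^{-1}\mathbf D_n]\le C_0\lambda d^2\log(2d),$$
*where $C_0$ is an absolute constant. For every procedure, predictable or not, the left side is at least $d^2/4$.*

For comparison, Tao and Zhang (2026) bound the mean square imbalance of the biased coin of Ma et al. (2024) by $O(n^\epsilon d^{2-\epsilon})$. They use moment conditions in place of boundedness.

The recruiters at different centers may all select patients, following a common plan. The next theorem controls their joint effect.

**Theorem 5.** *Consider the procedure of Section 4.1 under Condition M$(\delta,\rho)$.*

(i) *Fix the arrivals. Let $f_c\ge0$ be a function of the assignments at center $c$ among the first $n$ patients. Then*
$$\mathsf E\prod_cf_c\le\prod_c(\mathsf Ef_c^\rho)^{1/\rho}.$$

(ii) *For all bounded $\mathscr G_i$-measurable $U_i$,*
$$\mathsf E\sum_{i\le n}\xi_iU_i=0,\qquad \mathsf E\Big(\sum_{i\le n}\xi_iU_i\Big)^2\le\rho\sum_{i\le n}\mathsf EU_i^2. \tag{4.4}$$

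(iii) *For $K\ge3$ homogeneous centers with equal shares, Condition M$(\delta,\rho)$ holds for every $0<\delta\le1$ with $\rho=(K+\delta)/(K-1)$. No efficient unpredictable procedure satisfies (4.4) for all $n$ and $(U_i)$ with $\rho<K/(K-1)$.*

**Corollary 2.** *Assume Condition M$(\delta,\rho)$, (4.2), and model (2.1) with $\mu=0$. Let $T$ be the $t$-statistic for treatment in the regression of $Y_i$ on $(\xi_i,X_i)$. For $\alpha<1/2$ and every selection strategy,*
$$\limsup_{n\to\infty}\mathsf P\big(T>t_{1-\alpha}(n-d-1)\big)\le\alpha+\frac{\rho u^2}{8\sigma^2}.$$

## 5. Concluding remarks

When recruiters see only their own center, bounded imbalance is compatible with the complete absence of selection bias. Here a center may be any group of recruiters who share information.

Two limits are inherent. First, the within-center imbalances are those of complete randomization, so the center cannot itself be a balanced factor. Second, one cannot protect against every pair of centers pooling their records. All assignments would then be conditionally uncorrelated, giving $\mathsf E\|\mathbf D_n\|^2=n\,\mathrm{tr}\,\Sigma$.

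The pairing rule has small constants. Those of the general procedure are large, and we make no claim about its performance in small trials. The exact growth rate when $\kappa=0$ also remains open: we have shown only that the mean square imbalance lies between order $\log n$ and $o(n)$.

# Supplementary Material

## S1. Deriving the properties of the new procedures

Let $(W_{n,c},V_{n,c})$ be the state of unit $c$ just after patient $n$ is assigned. Let $\tau_i$ be the sum of the durations $s$ of the steps taken for patient $i$. These steps subtract $\xi_iX_i$ from $W$ and $\tau_iX_iX_i^T$ from $V$. Nothing in this section uses that $X$ contains a constant coordinate.

**Lemma 1.** *Fix the arrivals. Feed unit $c$ with independent standard normal inputs, independent of its own random numbers. Then each of its patients needs finitely many operations almost surely. The pairs $(\xi_i,\tau_i)$ with $C_i=c$ are i.i.d., with the law of the exit point and exit time of Brownian motion from $(-1,1)$. Given $V_{n,c}$, the vector $W_{n,c}$ is $N(0,V_{n,c})$.*

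**Proof.** Let $\mathscr R_t$ be generated by the stopped paths $(B_r)_{r\le s}$ of the steps among the first $t$ operations. After $t$ operations, $V$, $b$ and the choice of the next operation are $\mathscr R_t$-measurable. We show by induction that
$$W\mid\mathscr R_t\ \sim\ N(0,V). \tag{S1.1}$$
A read or a request adds an independent Gaussian vector to $W$ and its covariance to $V$, so it preserves (S1.1).

Consider a step, and condition on $\mathscr R_t$. Let $B^*$ be a standard Brownian motion on $[0,1]$, and let $W^*\sim N(0,V-xx^T)$ be independent of it. Then $xB_1^*+W^*$ has law $N(0,V)$. Given that this vector equals $w$, the variable $B_1^*$ has law $N(x^TV^\dagger w,\,1-x^TV^\dagger x)$, and the rest of the path is a Brownian bridge. Hence $(B,W)$ has the law of $(B^*,\,xB_1^*+W^*)$.

Thus $B$ is a standard Brownian motion, and the new reservoir can be represented as $W^*+x(B_1^*-B_s^*)$. By the strong Markov property, its law given the stopped path is
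$$N\big(0,\ V-xx^T+(1-s)xx^T\big)=N(0,\ V-sxx^T).$$
This proves (S1.1).

Each step is preceded by finitely many orders, since $\Sigma_c$ is positive definite. Given the earlier paths, the steps for one patient join into a standard Brownian motion run until it leaves $(-1,1)$. This proves the first two assertions. The last follows from (S1.1), because the number of operations completed by patient $n$ is a finite stopping time for $(\mathscr R_t)$. $\square$

Now consider the whole procedure. Let $\mathscr H_j$ be generated by all the arrivals, the own random numbers of all the units, and the inputs generated in rounds $1,\dots,j$. Whether and when round $j$ is called, and with what request, is $\mathscr H_{j-1}$-measurable.

If only finitely many rounds are called, append rounds of type 4). If a unit makes only finitely many requests, complete its supplementary sequence with independent standard normal vectors.

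**Lemma 2.** *Fix $c$ and $j\ge0$. Given $\mathscr H_j$, the inputs of unit $c$ not generated in rounds $1,\dots,j$ are independent standard normal vectors.*

**Proof.** Attach a nonrandom vector $t_\nu$ to each input $Z_\nu$ of unit $c$, regular or supplementary, with only finitely many $t_\nu$ nonzero. Each round generates one or two inputs of this unit. Their indices are known before the round, and given the past they are independent standard normal. So the product of
$$\exp\big(\mathrm i\,t_\nu^TZ_\nu+\|t_\nu\|^2/2\big)$$
over the inputs generated in rounds $j+1,\dots,j'$ is a bounded martingale in $j'$. The factors belonging to the completing inputs also have conditional mean one. Hence the product over all remaining inputs has mean one given $\mathscr H_j$. This identifies their joint characteristic function. $\square$

**Proof of Theorem 4.** The operations of unit $c$ are determined by the arrivals, its own random numbers and its two input sequences. By Lemma 2 with $j=0$, Lemma 1 applies to each unit. This proves (i).

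*Step 1: an identity.* Let patient $n$ belong to block $k$. When this patient has been assigned, each unit has read $r_n=3m+(k-1)\ell$ inputs. Let $N_n\ge r_n$ be the number of rounds called so far, and let $O_{n,c}$ be the sum of the vectors added by the requests of unit $c$. Then
$$W_{n,c}=\sum_{j\le r_n}\Sigma_c^{1/2}Z_{c,j}+O_{n,c}-\sum_{i\le n:\,C_i=c}\xi_iX_i. \tag{S1.2}$$
Put $J_j=\sum_c\Sigma_c^{1/2}Z_{c,j}$. Every round has zero sum, so $\sum_{j\le N_n}J_j+\sum_cO_{n,c}=0$. Therefore
$$\mathbf D_n=-\sum_cW_{n,c}-\sum_{j=r_n+1}^{N_n}J_j. \tag{S1.3}$$
Here $J_j=0$ in a round of type 4), and $J_j=-A^{1/2}Z'$ in a round of type 5). Thus
$$\mathsf E[J_j\mid\mathscr H_{j-1}]=0,\qquad \mathsf E[\|J_j\|^2\mid\mathscr H_{j-1}]\le\mathrm{tr}\,\Sigma,\qquad\{N_n\ge j\}\in\mathscr H_{j-1}. \tag{S1.4}$$

*Step 2: the reservoirs.* Let $\zeta_{k,c}$ be the quantity (4.1) computed from block $k$ and the actual durations $\tau_i$. By Lemma 1, for each fixed $c$ these are i.i.d. copies of $\zeta_c$. We need no independence between centers. Define
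$$L_{1,c}=0,\qquad L_{k+1,c}=(L_{k,c}+\zeta_{k,c}-\eta/2)_+ .$$

Fix $k$ and $c$, and write $\zeta=\zeta_{k,c}$. Let $\Lambda$ and $\Lambda^0$ be the sums of $\tau_iX_iX_i^T$ and of $X_iX_i^T$ over the patients of center $c$ in block $k$. By rules 1) and 2), the unit starts the block with $V=3m\Sigma_c+F_k$, where $F_k\succeq0$ and $F_1=0$.

Suppose that it places $e\ge1$ emergency orders in the block. Just before the last one,
$$V\succeq(e+2)m\Sigma_c-\Lambda\qquad\text{and}\qquad xx^T\not\preceq V .$$
Since $xx^T\preceq\Lambda^0$, this gives $(e+2)m<\|\Lambda+\Lambda^0\|_c\le(2+\zeta)m$. So in all cases
$$e\le\zeta. \tag{S1.5}$$

Put $F=F_k+(em+\ell)\Sigma_c-\Lambda$. The order placed before block $k+1$ is $[-F]_+$, and $F_{k+1}=[F]_+$. From $\|\Lambda-m\Sigma_c\|_c\le m\zeta$ and (S1.5) we obtain
$$\|[-F]_+\|_c\le m(\eta+\zeta),\qquad \|F_{k+1}\|_c\le\big(\|F_k\|_c+m(2\zeta-\eta)\big)_+ . \tag{S1.6}$$
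By induction $\|F_k\|_c\le2mL_{k,c}$. Hence, for $n$ in block $k$,
$$\|V_{n,c}\|_c\le m(3+2L_{k,c}+\zeta_{k,c}). \tag{S1.7}$$

*Step 3: the stored inputs.* Let $Q_k$ be the number of stored regular inputs per unit at the start of block $k$, after the reads. Then $Q_1=0$.

The emergency orders of unit $c$ in block $k$ call at most $2m\zeta_{k,c}/\delta$ rounds. Its order before the next block calls at most $m(2\eta+\zeta_{k,c})/\delta$ rounds, by (S1.6) and $\eta m\ge1$. Also $\ell\ge7m/8\ge7K\eta m/(2\delta)$. It follows that
$$Q_{k+1}\le\Big(Q_k+\frac m\delta\sum_c(3\zeta_{k,c}+2\eta)-\ell\Big)_+\le\Big(Q_k+\frac{3m}\delta\sum_c\big(\zeta_{k,c}-\tfrac\eta2\big)\Big)_+ .$$
By induction $Q_k\le(3m/\delta)\sum_cL_{k,c}$. Hence, for $n$ in block $k$,
$$N_n-r_n\le\frac m\delta\sum_c(3L_{k,c}+2\zeta_{k,c}). \tag{S1.8}$$

*Step 4: conclusion.* By time reversal, $L_{k,c}$ is stochastically smaller than the all-time maximum of a random walk with increments distributed as $\zeta_c-\eta/2$. Under (4.2) the drift is negative, so this maximum is finite. By (S1.7) and (S1.8), $V_{n,c}$ and $N_n-r_n$ are $O_P(1)$. Lemma 1 then gives $W_{n,c}=O_P(1)$.

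Since $r_n$ is nonrandom, (S1.4) and Doob's inequality give, for every integer $M$,
$$\mathsf P\Big(\Big\|\sum_{j=r_n+1}^{N_n}J_j\Big\|>t\Big)\le\mathsf P(N_n-r_n>M)+\frac{M\,\mathrm{tr}\,\Sigma}{t^2}.$$
Now (ii) follows from (S1.3).

For (iii) we use the inequality of Kingman (1962): the maximum of a random walk whose increments have mean $-a<0$ and variance $v$ has expectation at most $v/(2a)$. Under (4.3) it gives $\mathsf EL_{k,c}\le\eta/8$. Hence
$$\mathsf E\|W_{n,c}\|^2=\mathsf E\,\mathrm{tr}\,V_{n,c}\le4m\,\mathrm{tr}\,\Sigma_c,\qquad \mathsf E(N_n-r_n)\le mK\eta/\delta\le m/4 .$$
The first sum in (S1.3) therefore has second moment at most $4Km\,\mathrm{tr}\,\Sigma$. By (S1.4), the second has second moment at most $m\,\mathrm{tr}\,\Sigma/4$. Since $(2\sqrt K+1/2)^2\le6K$, we obtain (iii). $\square$

**Proof of Proposition 2.** The pairs are determined by the arrivals. Distinct pairs and unpaired patients use independent coins, and no coin is used twice in one center. So the rule is unpredictable. Given the arrivals, the mean square imbalance of a stratum equals the length $L$ of its list.

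A nonempty list contains patients of only one center. At an arrival in the stratum it grows with probability at most $\pi^*$, and otherwise it shrinks. Hence $(L-1)_+$ is stochastically smaller than a geometric variable on $\{0,1,\dots\}$ with ratio $\pi^*/(1-\pi^*)$. This gives the stated bound on $\mathsf EL$, and shows that $\mathsf EL^2$ is bounded.

For equal shares, an arrival in the stratum changes $L^2$ by $1-2L(K-2)/K$ in conditional mean. Averaging over time gives the last assertion. $\square$

## S2. Deriving the smallest imbalance

**Proof of Theorem 1.** Under an unpredictable procedure, the vectors $\xi_iX_iI\{C_i=c\}$ are i.i.d. for each $c$, with mean zero and covariance $\Sigma_c$. Let $S_{n,c}$ be their partial sums. The covariance matrix of $(S_{n,1},\dots,S_{n,K})/\sqrt n$ is that of a coupling, so $\mathsf E\|\mathbf D_n\|^2\ge n\Delta^2$.

The variables $\|S_{n,c}\|^2/n$ are uniformly integrable, by the central limit theorem and the constancy of their means. Efficiency therefore implies $\mathsf E\|\mathbf D_n\|^2=o(n)$, and hence $\Delta=0$.

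For the upper bound, fix any $\delta\in(0,1]$ and choose $m$ satisfying (4.2). Run rules 1)–3) with different inputs. Take the vectors $(\Sigma_c^{1/2}Z_{c,j})_c$, $j\ge1$, i.i.d. from an optimal coupling, and take all supplementary inputs independent standard normal. By Lemma 1 the procedure is unpredictable, and (S1.2), (S1.5) and (S1.6) still hold.

For $n$ in block $k$, the matrices ordered so far by unit $c$ have expected total trace at most
$$km(\eta+2\mathsf E\zeta_c)\,\mathrm{tr}\,\Sigma_c\le2\eta km\,\mathrm{tr}\,\Sigma_c .$$
This bounds $\mathsf E\|O_{n,c}\|^2$, since $O_{n,c}$ is a stopped martingale. The steps have removed expected trace $n\,\mathrm{tr}\,\Sigma_c$ from $V$, and $r_n\le n+3m$. Hence $\mathsf E\|W_{n,c}\|^2\le(3m+2\eta km)\,\mathrm{tr}\,\Sigma_c$. Summing (S1.2) over $c$ gives
$$\limsup_n\big(\mathsf E\|\mathbf D_n\|^2/n\big)^{1/2}\le\Delta+2\sum_c(2\eta\,\mathrm{tr}\,\Sigma_c)^{1/2}.$$

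Since $\eta$ can be arbitrarily small, for each $j$ there is an unpredictable procedure for some number $n_j$ of patients with $\mathsf E\|\mathbf D_{n_j}\|^2\le n_j(\Delta^2+1/j)$. Apply independent copies to consecutive groups of patients. Pass from the $j$th procedure to the next only after the trial has more than $jn_{j+1}$ patients.

The group sums are independent and centered. An unfinished group contributes at most $Kn_j\,\mathrm{tr}\,\Sigma=o(n)$ to the second moment. So $\mathsf E\|\mathbf D_n\|^2/n\to\Delta^2$. $\square$

**Proof of Theorem 2.** Part (ii) follows from Theorem 4(iii).

For (i), a *candidate* $\theta$ consists of rational positive definite matrices $\tilde\Sigma_c$, a rational $\delta$ for which they satisfy M$(\delta,K)$, and a block length $m$. Enumerate the candidates. For each, define the procedure, the norms and $\zeta_c$ with $\tilde\Sigma_c$ in place of $\Sigma_c$, and put $z(\theta)=\max_c\mathsf E\zeta_c/\eta$. The proof of Theorem 4(ii) uses the true law of the i.i.d. arrivals only through (4.2). It therefore applies whenever $z(\theta)\le1/4$.

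Some candidate $\theta_0$ has $z(\theta_0)<1/8$. Indeed, one $\delta$ serves for all tuples near the true one, and $\mathsf E\zeta_c\to2\|\Sigma_c-\tilde\Sigma_c\|_c$ as $m\to\infty$.

Estimate $\mathsf E\zeta_c$ by averaging (4.1), with the $\tau_i$ integrated out, over the complete blocks among the first $n$ arrivals. The resulting estimate $\hat z_n(\theta)$, set to $\infty$ if $n<m$, depends only on those arrivals. It converges to $z(\theta)$ almost surely.

After patient $n$, keep the running candidate if its estimate is at most $1/4$. Otherwise, or if none is running, start afresh with new random numbers, using the first of the first $n$ candidates whose estimate is below $1/8$. If there is no such candidate, assign the next patient by a fair coin. The restarts depend only on the arrivals, so this procedure is unpredictable by Theorem 4(i).

Almost surely, for all large $n$, we have $\hat z_n(\theta_0)<1/8$ and $|\hat z_n-z|<1/16$ for all candidates up to $\theta_0$. A candidate selected after that time is never dropped. So there is a last restart, and the final candidate has $z\le1/4$.

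On the event that the last restart is at time $s$ with candidate $\theta$, the vector $\mathbf D_n-\mathbf D_s$ is the imbalance of procedure $\theta$ started at the fixed time $s$. That imbalance is $O_P(1)$. Finitely many such events have total probability arbitrarily close to one, so $\mathbf D_n=O_P(1)$. $\square$

**Proof of Theorem 3.** We use the following known fact (see Wang and Wang, 2016). Scalar normal laws with standard deviations $s_c$ have a zero-sum coupling if each $s_c$ is at most the sum of the others. To see this, take a closed plane polygon with side vectors $v_c$ of lengths $s_c$, and put $G_c=v_c^TN$ with $N\sim N(0,I_2)$. Write $w_c=\sqrt{\pi_c}$.

(i) Choose $\delta\le1$ with
$$(1+\delta)\pi_1\le\Big(\sum_{c\ge2}w_c\Big)^2. \tag{S2.1}$$
Given $0\preceq A\preceq\delta\Sigma_c$, change coordinates so that $\Sigma=I$ and $A$ is diagonal. In each coordinate the standard deviations satisfy the polygon inequalities. Coupling the coordinates independently proves M$(\delta,K)$.

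The set $\mathcal M$ is a convex cone, so it contains $(\Sigma_c+A_c/K)_c$ for all $0\preceq A_c\preceq\delta\Sigma_c$. Hence $(1+\delta/(2K))(\Sigma_c)_c$ is an interior point. By scaling, so is $(\Sigma_c)_c$.

(iii) The triangle inequality in $L_2$ gives $\Delta\ge|\kappa|(\mathrm{tr}\,\Sigma)^{1/2}$. Equality holds for $G_1=w_1G$ and $G_c=-w_cG$, $c\ge2$, where $G\sim N(0,\Sigma)$.

(ii) The same coupling gives $\Delta=0$. For the lower bound, let $\langle\cdot,\cdot\rangle$ be the $L_2$ inner product conditional on all the arrivals. For $0\le s<t\le n$ put
$$g_c=D_t(c)-D_s(c),\qquad H(s,t)=\Big\langle D_t-D_s,\ g_1-\sum_{c\ge2}g_c\Big\rangle .$$
Since $\kappa=0$, the Cauchy–Schwarz inequality gives $(\sum_{c\ge2}g_c)^2\le w_1\sum_{c\ge2}g_c^2/w_c$. Also $\langle g_c,g_c\rangle$ is the number of patients of center $c$ in $(s,t]$. Hence
$$H(s,t)\ge\sum_{s<i\le t}q(C_i),\qquad\text{where } q(1)=1\text{ and } q(c)=-w_1/w_c\text{ for }c\ge2.$$
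The $q(C_i)$ are i.i.d., centered and nondegenerate. The positive part of their sum has a positive second moment for every $t-s$. The central limit theorem then gives a constant $c_2>0$ such that
$$\mathsf EH(s,t)^2\ge c_2(t-s). \tag{S2.2}$$

Put $h_t(i)=|\langle D_t,\xi_i\rangle|$. Bessel's inequality, applied in each center, gives $\sum_ih_t(i)^2\le K\langle D_t,D_t\rangle$. Moreover,
$$|H(s,t)|\le\sum_{s<i\le t}h_t(i)+\sum_{s<i\le t}h_s(i).$$
Recall Hardy's inequality $\sum_k(k^{-1}\sum_{i\le k}a_i)^2\le4\sum_ia_i^2$. Apply it to the first sum with $t$ fixed, and to the second with $s$ fixed. This gives
$$\sum_{0\le s<t\le n}\frac{H(s,t)^2}{(t-s)^2}\le16K\sum_{t\le n}\langle D_t,D_t\rangle .$$
Taking expectations and using (S2.2),
$$16K\sum_{t\le n}\mathsf ED_t^2\ge c_2\sum_{t\le n}\sum_{k\le t}\frac1k\ge c_2\log n!\ge\frac{c_2}2\,n\log n .\qquad\square$$

**Proof of Corollary 1.** Replace $X$ by $\Sigma^{-1/2}X$, so that $\Sigma=I$. Form three groups by adding the centers one at a time to the currently lightest group. The group shares $a_1\ge a_2\ge a_3$ satisfy $a_1-a_3\le1/3$, so $a_3\ge1/9$ and $a_1\le5/9$. Hence
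$$(\sqrt{a_2}+\sqrt{a_3})^2\ge2/3\ge6a_1/5 .$$
Treating the groups as centers, (S2.1) holds with $K=3$ and $\delta=1/5$. A procedure that is unpredictable for the groups is also unpredictable for the original centers.

It remains to choose $m$. For a group $c$, put $y_i=\Sigma_c^{-1/2}X_iI\{C_i=c\}$. Then $\mathsf Ey_iy_i^T=I$ and $\|y_i\|^2\le R:=9\lambda d$.

We use Theorem 6.2 of Tropp (2012). If $M_1,\dots,M_m$ are independent centered symmetric $d\times d$ matrices with $\mathsf EM_i^p\preceq\frac12p!R^{p-2}vI$ for all $p\ge2$, then
$$\mathsf P\Big(\lambda_{\max}\Big(\sum_iM_i\Big)\ge t\Big)\le d\exp\Big\{-\frac{t^2}{2(mv+Rt)}\Big\}.$$
Let $\epsilon_i$ be independent random signs. Since $\mathsf E\tau_i^p\le7p!$, the hypothesis holds with $v=14R$ for $M_i=\epsilon_i\tau_iy_iy_i^T$ and for $M_i=\epsilon_iy_iy_i^T$. Symmetrization and integration of the tail give
$$\mathsf E\zeta_c^2\le C_1(r+r^2),\qquad r=R\log(2d)/m,$$
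with $C_1$ absolute. So (4.3) holds for some $m\le C_2\lambda d\log(2d)$, and Theorem 4(iii) gives the upper bound.

For an arbitrary procedure let $b_n=\mathsf E\|\mathbf D_n\|^2$. Since $X_n$ is independent of $\mathbf D_{n-1}$,
$$b_n-b_{n-1}\ge d-2\mathsf E|X_n^T\mathbf D_{n-1}|\ge d-2\sqrt{b_{n-1}} .$$
If $\sup_nb_n<d^2/4$, these increments are bounded below by a positive constant, which is a contradiction. $\square$

## S3. Deriving the selection bias and the Type I error

**Proof of Proposition 1.** Write $\pi=\pi_c$. Consider a window of $k$ consecutive patients among the first $n$, numbered $1,\dots,k$. Let $S_j$ be the sum of the assignments at center $c$ among its first $j$ patients. Put
$$\theta=k^{-1/2},\qquad a=1-\pi+\pi\cos\theta,\qquad\phi_j=\mathsf E\cos(\theta S_j).$$
Since $C_j$ is independent of $S_{j-1}$,
$$\phi_j=a\phi_{j-1}-\sin\theta\ \mathsf E\big[(2p_j-1)I\{C_j=c\}\sin(\theta S_{j-1})\big].$$
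Consequently,
$$\phi_k-a^k\le\theta\sum_{j\le k}\mathsf E|2p_j-1|. \tag{S3.1}$$

Write $1-\pi+\pi e^{\mathrm i\theta}=re^{\mathrm i\psi}$, where $r\le1$ and $0\le\psi\le\theta$. In case (a) the labels are independent of the assignments. Hence $\phi_k=r^k\,\mathsf E\cos(\psi\sum_{j\le k}\xi_j)$, which gives
$$\phi_k\ge r^k-2v_n/k .$$
The same bound holds in case (b), where $\phi_k\ge1-\theta^2\mathsf ES_k^2/2\ge1-2v_n/k$.

As $k\to\infty$,
$$r^k-a^k\to e^{-\pi(1-\pi)/2}-e^{-\pi/2}=:2c_3>0 .$$
Take $k=\lceil C_3v_n\rceil$, with $C_3$ sufficiently large in terms of $\pi$. Then (S3.1) gives $\sum_{j\le k}\mathsf E|2p_j-1|\ge c_3\sqrt k$. If $k\le n$, there are at least $n/(2k)$ disjoint windows, so $SB_n-1/2\ge c_3/(4\sqrt k)$. $\square$

**Proof of Theorem 5.** (i) We use Theorem 1(i) of Chen, Dafnis and Paouris (2015). If $(G_1,\dots,G_K)$ is centered Gaussian with covariance $\Gamma\preceq\rho\,\mathrm{diag}(\Gamma_{11},\dots,\Gamma_{KK})$, then for nonnegative functions $h_c$,
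$$\mathsf E\prod_ch_c(G_c)\le\prod_c\big\{\mathsf Eh_c(G_c)^\rho\big\}^{1/\rho}.$$

Let $M_{j,c}=\mathsf E[f_c^\rho\mid\mathscr H_j]$. By Lemma 2, it is obtained by integrating out the inputs of unit $c$ that have not yet been generated. So, given $\mathscr H_{j-1}$, it depends only on the inputs that round $j$ generates for unit $c$. These are determined by $G_c$ and, for the requesting unit, by further independent random numbers.

Integrate out those further numbers using Jensen's inequality, and then apply the Gaussian inequality. This gives
$$\mathsf E\Big[\prod_cM_{j,c}^{1/\rho}\ \Big|\ \mathscr H_{j-1}\Big]\le\prod_cM_{j-1,c}^{1/\rho}.$$
The $M_{j,c}$ are bounded and converge to $f_c^\rho$. The $M_{0,c}$ are independent, because each depends only on the own random numbers of unit $c$. Hence
$$\mathsf E\prod_cf_c\le\prod_c\mathsf EM_{0,c}^{1/\rho}\le\prod_c(\mathsf Ef_c^\rho)^{1/\rho}.$$

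(ii) Fix the arrivals and put $g_c=\sum_{i\le n:\,C_i=c}\xi_iU_i$. By Theorem 4(i), $\mathsf Eg_c=0$ and $\mathsf Eg_c^2=\sum_{i\le n:\,C_i=c}\mathsf EU_i^2$. Apply (i) to $f_c=1+\epsilon g_c$ and compare the terms of order $\epsilon^2$. We obtain
$$2\sum_{c<c'}\mathsf Eg_cg_{c'}\le(\rho-1)\sum_c\mathsf Eg_c^2 .$$
Averaging over the arrivals gives (4.4).

(iii) As in the proof of Theorem 3, it suffices to couple scalars with variances $1+a,1,\dots,1$, where $0\le a\le\delta$. Take $G_1\sim N(0,1+a)$ and
$$G_c=-G_1/(K-1)+G_c',\qquad c\ge2 .$$
Here $(G_c')$ is independent of $G_1$, exchangeable and centered Gaussian, with zero sum and variances $1-(1+a)/(K-1)^2$. The nonzero eigenvalues of the correlation matrix of $(G_c)$ are
$$\frac{K+a}{K-1}\qquad\text{and}\qquad\frac{K(K-2)-a}{(K-1)(K-2)} .$$
Both are at most $(K+\delta)/(K-1)$.

Conversely, consider an efficient unpredictable procedure. Let $R_n$ be the covariance matrix of $(D_n(c)/\sqrt{n\pi_c})_c$, and let $w=(\sqrt{\pi_c})_c$. Then $\mathrm{tr}\,R_n=K$, and $w^TR_nw=\mathsf ED_n^2/n\to0$ by the proof of Theorem 1. So $\liminf_n\lambda_{\max}(R_n)\ge K/(K-1)$.

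If $v$ is a leading eigenvector of $R_n$, the choice $U_i=v_{C_i}/\sqrt{\pi_{C_i}}$ in (4.4) forces $\rho\ge\lambda_{\max}(R_n)$. $\square$

**Proof of Corollary 2.** Write $\xi$, $U$ and $\varepsilon$ for the $n$-vectors, and $P$ for the projection on the covariate columns. By Theorem 4(ii),
$$\xi^TP\xi=\mathbf D_n^T\Big(\sum_iX_iX_i^T\Big)^{-1}\mathbf D_n=O_P(1/n).$$
The Cauchy–Schwarz inequality then gives $\xi^TP(U+\varepsilon)=O_P(1)$. Therefore
$$\hat\sigma T=\frac{\xi^T(I-P)(U+\varepsilon)}{(n-\xi^TP\xi)^{1/2}}=\sigma N+M+o_P(1),$$
where $M=\xi^TU/\sqrt n$, and $N=\xi^T\varepsilon/(\sigma\sqrt n)$ is standard normal and independent of $M$.

Given the arrivals and assignments, $(n-d-1)\hat\sigma^2/\sigma^2$ has a noncentral $\chi^2(n-d-1)$ distribution. So $\hat\sigma\ge\sigma-o_P(1)$. It follows that, for every $\epsilon>0$,
$$\mathsf P\big(T>t_{1-\alpha}(n-d-1)\big)\le\mathsf E\,\Phi(-z_{1-\alpha}+\epsilon+M/\sigma)+o(1).$$
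By (4.4), $\mathsf EM=0$ and $\mathsf EM^2\le\rho u^2$. Since $\sup|\Phi''|=(2\pi e)^{-1/2}<1/4$, Taylor's formula bounds the expectation by $\Phi(-z_{1-\alpha}+\epsilon)+\rho u^2/(8\sigma^2)$. Letting $\epsilon\to0$ completes the proof. $\square$
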